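# Two Blocks Suffice: The Exact Large-Array Limit of Open-Loop Subspace Estimation in Hybrid MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop training is the simplest way to learn a millimeter wave multiple-input multiple-output (MIMO) channel through a limited number of radio frequency (RF) chains. Its pilots are usually spread evenly over the arrays, as the restricted isometry property (RIP) suggests. We determine exactly what the best open-loop pilots achieve. The channel has rank $L$ and Gaussian factors, the two arrays grow proportionally, and the number $N$ of RF chains satisfies $L=o(N)$ and is at most half the number of receive antennas. For every positive limiting overhead and pilot energy, we give an explicit formula for the attainable pairs of receive and transmit subspace accuracies. The converse covers all beams, power allocations, and estimators. The whole region is attained by Fourier beams arranged in two blocks, together with a preamble of vanishing cost. We also settle when spatially white pilots, including those with vanishing RIP constant, should be used in this regime. They learn nothing below a first energy threshold, and they waste energy between that threshold and a second one. From the second threshold on they are optimal. Both thresholds are explicit.

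## I. Introduction

A millimeter wave link obtains its array gain by steering along the row and column spaces of a low-rank channel. A hybrid receiver sees only a few linear combinations of its antenna signals at a time, so learning these spaces is expensive. Closed-loop [2] and two-way [3] methods lower the cost by adapting the beams, but they need feedback or reciprocity.

Zhang, Kim, Love, and Perrins [1] advocated beams that are fixed in advance. They analyzed random sounding through the RIP [4], argued that a smaller RIP constant means a smaller error, and left the optimization of the sounding signals open. Their criterion agrees with the optimality of orthogonal pilots for full-rank channels [5]. Other work treats rank-one measurements without the RIP [6], [7]. These low-rank guarantees concern particular designs and hold up to constants. They do not identify the best design, especially at the low signal-to-noise ratio (SNR) that motivates [1].

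Exact errors are known when the entries of a low-rank matrix are observed in noise. Uniform noise is treated in [8], [9], and a fixed pattern of blocks with different noise levels in [10]–[12]. The results of Behne and Reeves [10] and Guionnet, Ko, Krzakala, and Zdeborová [11] are the closest to ours. Lower bounds for more general noise patterns appear in [13], and [14] observes that uneven noise can help detection. Slowly growing rank is treated in [15]. Each of these works evaluates a given observation pattern. The design problem needs a bound that holds for all beams at once, and then an optimization over an unbounded number of blocks under the RF constraint.

In this paper we take both steps. We assume a channel with Gaussian factors, proportionally growing arrays, $L=o(N)$, and $N\le N_r/2$, where $N_r$ is the number of receive antennas. This includes the regime singled out in [1], in which the rank is fixed and the number of RF chains grows with the arrays.

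The answer is simple. The receive beams are split into one group of $N$ beams and one group containing the rest. Each group is sounded evenly by its own set of transmit beams. No open-loop design does asymptotically better than the best such split (Theorem 1). The same result gives the best spectrum efficiency at high array gain (Corollary 1). It also shows that minimizing the RIP constant is the right goal only above an explicit pilot energy (Theorems 2 and 3).

Section II describes the model and Section III states the main result. Section IV proves the converse, and Section V gives the matching design and algorithm. Section VI treats the RIP, and Section VII concludes.

*Notations:* $\mathbf A^T$, $\mathbf A^H$, and $\bar{\mathbf A}$ are the transpose, conjugate transpose, and conjugate of $\mathbf A$. Its operator, Frobenius, and nuclear norms are $\|\mathbf A\|$, $\|\mathbf A\|_F$, and $\|\mathbf A\|_*$. We write $(\cdot)_+$ for the positive part of a number or Hermitian matrix. A matrix is semi-unitary if its columns are orthonormal. The symbol $o_P(1)$ denotes a matrix whose operator norm tends to zero in probability.

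## II. System Model

### A. Signal Model

There are $N_t$ transmit antennas, $N_r$ receive antennas, and $N$ receive RF chains. At channel use $k=1,\dots,K$, the receiver obtains

$$\mathbf y_k=\mathbf W_k^H\mathbf H\mathbf f_k+\mathbf W_k^H\mathbf n_k, \tag{1}$$

where $\mathbf W_k\in\mathbb C^{N_r\times N}$, $\mathbf f_k\in\mathbb C^{N_t}$, and the $\mathbf n_k\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ are independent. An *open-loop design* is a list $\{(\mathbf W_k,\mathbf f_k)\}_{k=1}^K$, fixed before training, with

$$\sum_{k=1}^K\|\mathbf f_k\|_2^2\le K. \tag{2}$$

A random design is treated one realization at a time. Replacing $\mathbf W_k$ by an orthonormal basis of an $N$-dimensional space containing its range loses no information. We therefore take $\mathbf W_k$ semi-unitary and put $\boldsymbol\Pi_k=\mathbf W_k\mathbf W_k^H$.

The channel is

$$\mathbf H=\mathbf U\mathbf V^T/\sqrt L, \tag{3}$$

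where $\mathbf U\in\mathbb C^{N_r\times L}$ and $\mathbf V\in\mathbb C^{N_t\times L}$ have independent $\mathcal{CN}(0,1)$ entries. Its subspaces are uniformly distributed, so no angular prior is available, and $\mathbb E\|\mathbf H\|_F^2=N_rN_t$.

From the observations, an estimator computes a semi-unitary combiner $\mathbf W\in\mathbb C^{N_r\times L}$ and precoder $\mathbf F\in\mathbb C^{N_t\times L}$. Put $n=N_r+N_t$. The *accuracies* are the captured fractions of the channel energy,

$$a_n=\frac{\mathbb E\|\mathbf W^H\mathbf H\|_F^2}{N_rN_t},\qquad b_n=\frac{\mathbb E\|\mathbf H\mathbf F\|_F^2}{N_rN_t}. \tag{4}$$

We have $\mathbb E\|\mathbf V^T\bar{\mathbf V}-N_t\mathbf I\|_F^2=L^2N_t$ and $\mathbb E\|\mathbf U^H\mathbf U\|_F^2\le2LN_r^2$. The Cauchy–Schwarz inequality and symmetry therefore give

$$\Big|a_n-\frac{\mathbb E\|\mathbf W^H\mathbf U\|_F^2}{N_rL}\Big|\le\sqrt{\frac{2L}{N_t}},\qquad \Big|b_n-\frac{\mathbb E\|\mathbf V^T\mathbf F\|_F^2}{N_tL}\Big|\le\sqrt{\frac{2L}{N_r}}. \tag{5}$$

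### B. Asymptotic Regime

Define the *pilot energy* $E=KN/(L\sigma^2)$. Throughout the paper, $n\to\infty$ with

$$\begin{gathered}\frac{N_r}{n}\to\nu_r>0,\qquad\frac{N_t}{n}\to\nu_t>0,\qquad\frac LN\to0,\qquad N\le\frac{N_r}2,\\ \frac Nn\to\rho\ge0,\qquad\frac{\min(K,N_t)}n\to\kappa>0,\qquad\frac En\to e\in(0,\infty).\end{gathered} \tag{6}$$

Thus $e$ is the total received SNR per degree of freedom of the channel. The rank may be fixed or growing, and $N$ may grow arbitrarily slowly. A pair $(a,b)$ is *achievable* if some sequence of designs and estimators has $\liminf a_n\ge a$ and $\liminf b_n\ge b$.

### C. Evenly Sounded Blocks

Suppose that energy $en$ is spread evenly over the entries of a $pn\times qn$ submatrix. For fixed rank, the accuracies $a,b$ of its leading singular vectors form the largest solution of

$$\frac a{1-a}=\frac ep\,b,\qquad\frac b{1-b}=\frac eq\,a; \tag{7}$$

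see [8], [9]. Solving gives $pa=g(p,q,e)$ and $qb=g(q,p,e)$, where

$$g(p,q,e)=\frac{p\,(e^2-pq)_+}{e\,(e+p)},\qquad g(p,q,0)=0. \tag{8}$$

The function $g$ is continuous on $[0,\infty)^3$. For $\Phi>0$ and $t,t'\ge0$, substitution shows that

$$\begin{gathered}p=\Phi t(1+t),\quad q=\Phi t'(1+t'),\quad e=\Phi(1+t)(1+t')\\ \Longrightarrow\quad g(p,q,e)=\Phi t,\quad g(q,p,e)=\Phi t'.\end{gathered} \tag{9}$$

### D. General Statement of Technique

We first bound every design by a system like (7) with one unknown per antenna. The energy and accuracies of this system depend only on the moments, up to order two, of a measure in the plane. The RF constraint bounds these moments. We then replace the measure by two atoms, each of which is an evenly sounded block by (9).

## III. The Accuracy Region

Put $p_1=\rho$ and $p_2=\nu_r-\rho$. Let $\mathcal R(e)$ be the set of pairs $a,b\ge0$ such that

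$$\begin{aligned}\nu_r\,a&\le g(p_1,q_1,e_1)+g(p_2,q_2,e_2),\\ \nu_t\,b&\le g(q_1,p_1,e_1)+g(q_2,p_2,e_2)\end{aligned} \tag{10}$$

for some $q_1,q_2,e_1,e_2\ge0$ with $q_1+q_2\le\kappa$ and $e_1+e_2\le e$. This set is compact.

**Theorem 1.** *Assume (1)–(3) and (6). For every sequence of open-loop designs and estimators, every limit point of $(a_n,b_n)$ lies in $\mathcal R(e)$. Conversely, every point of $\mathcal R(e)$ is achievable with constant-modulus Fourier beams, a scalar transmit gain, and at most $\min(K,N_t)$ active channel uses.*

The two parts are proved in Sections IV and V.

The theorem also determines the best spectrum efficiency for $L$ streams of equal power,

$$R=\log_2\det\Big(\mathbf I_L+\frac1{L\sigma^2}\mathbf W^H\mathbf H\mathbf F\mathbf F^H\mathbf H^H\mathbf W\Big).$$

Let $\Gamma=N_rN_t/(L\sigma)^2$ be the asymptotic SNR per stream under perfect channel knowledge. In regime (6), $\Gamma\to\infty$ whenever $K=O(n)$.

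**Corollary 1.** *Suppose in addition that $\Gamma\to\infty$. The largest $G$ for which open-loop training can ensure $R/L\ge\log_2(\Gamma G)-o(1)$ with probability tending to one is $\max\{ab:(a,b)\in\mathcal R(e)\}$.*

*Proof:* Let $\varsigma$ be the mean singular value of $\mathbf W^H\mathbf U\mathbf V^T\mathbf F/\sqrt{N_rN_t}$. The inequality $1+x^2\le(1+x)^2$ for $x\ge0$ and concavity give $R/L\le2\log_2(1+\sqrt\Gamma\,\varsigma)$. The stated rate therefore requires $\mathbb E\varsigma\ge\sqrt G-o(1)$. By $\|\mathbf A\mathbf B\|_*\le\|\mathbf A\|_F\|\mathbf B\|_F$ and (5), $\mathbb E\varsigma\le\sqrt{a_nb_n}+o(1)$. Theorem 1 now gives the upper bound. Equation (20) below gives achievability. ∎

**Remark 1.** The overhead $K$ cannot stay bounded as the arrays grow, at any SNR. The observations depend on $\mathbf V$ only through the vectors $\mathbf V^T\mathbf f_k$. Hence $\mathbb E\|\mathbf V^T\mathbf F\|_F^2\le KL+L^2$ and $b_n\le K/N_t+o(1)$. This corrects the constant-overhead conclusion of [1]. That conclusion rests on [1, Lemma 1], which treats the entries of a rank-one sounding matrix as independent although its $2\times2$ minors vanish. We use no theorem from [1].

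## IV. A Converse for All Designs

### A. Preliminaries

The first lemma replaces an arbitrary design by a scalar fixed-point system. For block models, such systems are the state evolution equations of [10]–[12]. Here no structure is assumed.

**Lemma 1.** *Consider any sequence of designs and estimators. There are orthonormal bases at the two ends and a number $\tau=1+o(1)$ for which the following holds. In these bases, put*

$$P_{ij}=\frac\tau{L\sigma^2}\sum_k[\boldsymbol\Pi_k]_{ii}\,|[\mathbf f_k]_j|^2. \tag{11}$$

*At most $\min(K,N_t)$ columns of $(P_{ij})$ are nonzero. There are a set $J$ of columns and numbers $\epsilon_i,\epsilon_j'>0$ with $|J|+\sum_i\epsilon_i+\sum_{j\notin J}\epsilon'_j=o(n)$. There are numbers $m_i,m_j'\in(0,1]$, with $m'_j=1$ on $J$, such that*

$$\frac{m_i}{1-m_i}=\epsilon_i+\sum_jP_{ij}m_j',\qquad\frac{m_j'}{1-m_j'}=\epsilon_j'+\sum_iP_{ij}m_i\quad(j\notin J), \tag{12}$$

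$$N_ra_n\le\sum_im_i+o(n),\qquad N_tb_n\le\sum_jm_j'+o(n). \tag{13}$$

*Proof:* See Appendix A. ∎

Since $[\boldsymbol\Pi_k]_{ii}\le1$ and $\operatorname{tr}\boldsymbol\Pi_k=N$, equation (11) implies

$$\sum_{i,j}P_{ij}\le\tau E,\qquad P_{ij}\le\frac1N\sum_{i'}P_{i'j}. \tag{14}$$

The second inequality is the RF constraint. It says that the energy of each transmit beam is shared among at least $N$ receive beams.

### B. Converse Proof

Put $\psi(m)=m^2/(1-m)$, which is convex on $[0,1)$.

**Lemma 2.** *Let $(a,b)$ be a limit point of $(a_n,b_n)$. Then there are $\Phi,A,B,X\ge0$ with $A\ge\nu_ra$, $B\ge\nu_tb$, $\Phi+A+B+X\le e$, and*

$$\begin{pmatrix}\Phi&A&B\\A&\nu_r-A&X\\B&X&\kappa-B\end{pmatrix}\succeq0. \tag{15}$$

*If $\rho>0$, there are also $0\le\alpha'\le\alpha<1$ such that*

$$\begin{gathered}A=p_1\alpha+p_2\alpha',\qquad B\le\alpha(B+X),\\ p_1\psi(\alpha)+p_2\psi(\alpha')\le\Phi\le\alpha(\Phi+A).\end{gathered} \tag{16}$$

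*Proof:* Use Lemma 1, and put $t_i=1/m_i-1$ and $t_j'=1/m_j'-1$. Let $\pi$ be the measure with mass $P_{ij}m_im_j'$ at $(t_i,t_j')$ and mass $\epsilon_im_i$ at $(t_i,0)$. By (12), the masses with index $i$ sum to $\psi(m_i)$. Define

$$\begin{aligned}\Phi_n&=\int d\pi=\sum_i\psi(m_i),& A_n&=\int t\,d\pi=\sum_im_i,\\ B_n&=\int t'\,d\pi=\sum_{i,j}P_{ij}m_i(1-m_j'),& X_n&=\int tt'\,d\pi=\sum_{i,j}P_{ij}(1-m_i)(1-m_j').\end{aligned}$$

Then

$$\Phi_n+A_n=\sum_i\epsilon_i+\sum_{i,j}P_{ij}m_j',\qquad B_n+X_n=\sum_{i,j}P_{ij}(1-m_j').$$

The four quantities therefore sum to at most $E+o(n)$. The second equation in (12) gives $B_n=\sum_jm_j'-o(n)$.

Next, $\int t^2d\pi=N_r-A_n$. Also

$$\int t'(1+t')\,d\pi=\sum_jt_j'\sum_iP_{ij}m_i\le\min(K,N_t),$$

because each term in $j$ is at most one by (12) and vanishes on a zero column. Hence $\int t'^2d\pi\le\min(K,N_t)-B_n$. The Gram matrix of the functions $1,t,t'$ under $\pi$ is positive semidefinite, and it stays so when its last diagonal entry is raised to this bound.

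Let $\alpha_n$ be the mean of the $N$ largest $m_i$, and let $\alpha_n'$ be the mean of the others. By (14), $\sum_iP_{ij}m_i\le\alpha_n\sum_iP_{ij}$ for every $j$. Summing with weights $1-m_j'$ and with weights $m_j'$ yields

$$B_n\le\alpha_n(B_n+X_n),\qquad\Phi_n\le\alpha_n(\Phi_n+A_n)+o(n).$$

Jensen's inequality gives $\Phi_n\ge N\psi(\alpha_n)+(N_r-N)\psi(\alpha_n')$. If $\rho>0$, this keeps $\alpha_n$ away from one. Divide by $n$, pass to a convergent subsequence, and use (13). ∎

The next lemma realizes any such moments with two blocks.

**Lemma 3.** *Suppose that $\Phi,A,B,X\ge0$ satisfy (15), and also (16) if $\rho>0$. Then $(A/\nu_r,B/\nu_t)\in\mathcal R(\Phi+A+B+X)$.*

*Proof:* See Appendix B. ∎

Lemmas 2 and 3 prove the first part of Theorem 1.

## V. Optimal Sounding and an Algorithm for Subspace Estimation

### A. Sounding Design

Fix a point of $\mathcal R(e)$ other than the origin. It suffices to approach it within any tolerance, since a diagonal argument then removes the tolerance. By continuity of $g$, we may assume that $q_1,q_2>0$, $q_1+q_2<\kappa$, and $e_1+e_2<e$. If $\rho=0$, we also replace $(p_1,p_2)$ by $(\eta,\nu_r-\eta)$ with a small $\eta>0$. A block with $e_l^2\le p_lq_l$ contributes nothing and is omitted.

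All beams are columns of unitary Fourier matrices. Model (3) has the same form in these bases. One channel use thus observes any chosen $N$ entries of one column of $\mathbf H$, at any chosen power.

Give block $l$ a set of $P_l\ge N$ rows and a set of $Q_l$ columns, with $P_l/n\to p_l$ and $Q_l/n\to q_l$. The sets of the two blocks are disjoint. When $\rho>0$ we take $P_1=N$ and $P_2=N_r-N$. This is where $N\le N_r/2$ is used.

Fix a large integer $D$ and a small $h>0$, and put $r=\lfloor N/D\rfloor$. Divide the rows of block $l$ into $I_l=\lfloor P_l/r\rfloor$ *classes* of size $r$, and divide its columns into classes of size $r$. The leftover indices form a fraction $O(1/D)$ and are discarded. Join column class $j$ to the row classes $jD+1,\dots,jD+D$, taken modulo $I_l$. Every column class has $D$ neighbors. Every row class has at least $DQ_l/P_l-2$ neighbors.

Sound each column once, listening to the rows of its neighboring classes. Use power $L\sigma^2\gamma/r$, where $\gamma=e_l/(q_lD)$. This costs energy at most $e_ln+o(n)$. Put $\boldsymbol\Theta_C=\mathbf U_C/\sqrt r$ for a row class and $\boldsymbol\Theta_C=\bar{\mathbf V}_C/\sqrt r$ for a column class, where the subscript selects the rows indexed by $C$. After scaling, each edge provides

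$$\mathbf Y_{CC'}=\sqrt\gamma\,\boldsymbol\Theta_C\boldsymbol\Theta_{C'}^H+\mathbf G_{CC'},\qquad\mathbf Y_{C'C}=\mathbf Y_{CC'}^H, \tag{17}$$

where $\mathbf G_{CC'}=\mathbf G_{C'C}^H$ has independent $\mathcal{CN}(0,1/r)$ entries.

The factors in (3) can be recovered only up to a common rotation. A preamble makes all classes use the same one. Reserve $r_0=\lceil\sqrt{LN}\rceil$ further columns, with factor $\mathbf V_0$, and sound them on all rows to obtain

$$\mathbf Y_0=\sqrt{h/r_0}\;\mathbf U\mathbf V_0^T+\mathbf Z_0,$$

where $\mathbf Z_0$ has independent $\mathcal{CN}(0,1)$ entries. This takes $r_0\lceil N_r/N\rceil=o(n)$ channel uses and energy at most $2hN_r$. For small $h$ and large $n$, the design satisfies (2) and has fewer than $\min(K,N_t)$ active channel uses.

### B. Alternating Subspace Updates

The estimator alternates between column classes and row classes, and it never returns a message along the edge on which it arrived. This non-backtracking rule is familiar from [18]. The use of a small seed follows [19].

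Within block $l$, put $d_s=D-1$ for odd $s$ and $d_s=\lfloor Dq_l/p_l\rfloor-4$ for even $s$. Define

$$\mu_0=\frac h{1+h},\qquad\frac1{\mu_s}=1+\frac1{d_s\gamma\,\mu_{s-1}}. \tag{18}$$

> **Algorithm 1: Subspace Estimation for Two-Block Sounding**
>
> 1. Let $\widehat{\mathbf O}$ contain the $L$ leading eigenvectors of $\mathbf Y_0^H\mathbf Y_0$. Each row class $C$ sends $\mathbf T^{(0)}_{C\to C''}=[\mathbf Y_0]_C\widehat{\mathbf O}/\sqrt{r(1+h)}$ to each neighbor $C''$.
> 2. For $s=1,\dots,s_{\max}$, the column classes (odd $s$) or the row classes (even $s$) send
> $$\mathbf T^{(s)}_{C\to C''}=\sqrt{\frac{1-\mu_s}{d_s}}\sum_{C'}\mathbf Y_{CC'}\mathbf T^{(s-1)}_{C'\to C}.$$
> The sum runs over a fixed set of $d_s$ neighbors $C'\ne C''$.
> 3. For each class $C$, let $\widehat{\boldsymbol\Theta}_C$ be the semi-unitary polar factor of one of its last messages. Let $\mu_C$ be the corresponding $\mu_s$.
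> 4. Stack $\sqrt{\mu_C}\,\widehat{\boldsymbol\Theta}_C$ over the row classes of both blocks, with zeros in unused rows. Divide by $(\sum_C\mu_C)^{1/2}$ to obtain $\mathbf W$. Form $\mathbf F$ from the column classes in the same way.

### C. Estimation Error Analysis

For each class $C$, let $\boldsymbol\Theta_C'$ be an independent copy of $\boldsymbol\Theta_C$. A *word at $C$* is a product

$$\mathbf G_{C_0C_1}\mathbf G_{C_1C_2}\cdots\mathbf G_{C_{k-1}C_k}\boldsymbol\Theta,$$

where $k\ge0$, $C_0=C$, $C_{i+1}\ne C_{i-1}$, and $\boldsymbol\Theta\in\{\boldsymbol\Theta_{C_k},\boldsymbol\Theta'_{C_k}\}$.

**Lemma 4.** *Let $\boldsymbol\Omega$ and $\boldsymbol\Omega'$ be words of bounded length at the same class. Then $\boldsymbol\Omega^H\boldsymbol\Omega'=\mathbf I_L+o_P(1)$ if they are the same word, and $\boldsymbol\Omega^H\boldsymbol\Omega'=o_P(1)$ otherwise.*

*Proof:* Write $\boldsymbol\Omega^H\boldsymbol\Omega'=\boldsymbol\Theta^H\mathbf Q\widetilde{\boldsymbol\Theta}$. The product $\mathbf Q$ of noise matrices is independent of $\boldsymbol\Theta$ and $\widetilde{\boldsymbol\Theta}$. Its norm is bounded with probability tending to one.

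Condition on such a $\mathbf Q$. For fixed unit vectors $\mathbf x,\mathbf x'$, the Hanson–Wright inequality [20] shows that $\mathbf x^H\boldsymbol\Theta^H\mathbf Q\widetilde{\boldsymbol\Theta}\mathbf x'$ deviates from its mean by a fixed amount with probability $\exp(-\Omega(r))$. Take a union bound over nets of size $\exp(O(L))$, and recall that $L=o(r)$. Up to $o_P(1)$, the product equals $(\operatorname{tr}\mathbf Q/r)\mathbf I_L$ if $\boldsymbol\Theta=\widetilde{\boldsymbol\Theta}$ and zero otherwise.

By Voiculescu's theorem [21], $\operatorname{tr}\mathbf Q/r$ converges in probability to the number of noncrossing pairings of the factors of $\mathbf Q$ that match each $\mathbf G_{CC'}$ with a factor $\mathbf G_{C'C}$. A nonempty noncrossing pairing contains two adjacent factors. Neither walk backtracks, so these two factors lie at the junction of the words. Remove them and repeat. The count is one if the walks coincide and zero otherwise. ∎

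*Proof of achievability in Theorem 1:* Let $\mathbf O$ be the polar factor of $\bar{\mathbf V}_0$. Since $L=o(r_0)$ and $r_0=o(N_r)$, concentration of Gaussian sample covariances gives

$$\bar{\mathbf V}_0/\sqrt{r_0}=\mathbf O+o_P(1),\qquad\mathbf Y_0^H\mathbf Y_0/N_r=\mathbf I+h\mathbf O\mathbf O^H+o_P(1).$$

The eigenvalue gap is $h$, so $\widehat{\mathbf O}=\mathbf O\mathbf R+o_P(1)$ for a random unitary matrix $\mathbf R$. For row classes, take $\boldsymbol\Theta_C'=[\mathbf Z_0]_C\mathbf O/\sqrt r$. These matrices have the distribution and independence required in Lemma 4.

We claim that

$$\mathbf T^{(s)}_{C\to C''}=\big(\sqrt{\mu_s}\,\boldsymbol\Theta_C+\sqrt{1-\mu_s}\;\boldsymbol\Xi\big)\mathbf R+o_P(1). \tag{19}$$

Here $\boldsymbol\Xi$ is a linear combination of words at $C$ whose coefficient vector is deterministic and has norm one. These words differ from $\boldsymbol\Theta_C$ and do not begin with $\mathbf G_{CC''}$.

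For $s=0$, the claim holds with $\boldsymbol\Xi=\boldsymbol\Theta_C'$, because $\|[\mathbf Y_0]_C\|/\sqrt r$ is bounded in probability. Suppose that it holds for $s-1$. By (17) and Lemma 4,

$$\mathbf Y_{CC'}\mathbf T^{(s-1)}_{C'\to C}=\big(\sqrt{\gamma\mu_{s-1}}\,\boldsymbol\Theta_C+\boldsymbol\Xi_{C'}\big)\mathbf R+o_P(1),$$

where $\boldsymbol\Xi_{C'}$ is a unit combination of words beginning with $\mathbf G_{CC'}$. Different neighbors give different words. Summing and using $(1-\mu_s)d_s\gamma\mu_{s-1}=\mu_s$ proves (19).

By Lemma 4, each message is within $o_P(1)$ of its polar factor, and $\boldsymbol\Theta_C^H\widehat{\boldsymbol\Theta}_C=\sqrt{\mu_C}\,\mathbf R+o_P(1)$. This is uniform in $C$, since the messages involve only finitely many local graph patterns. The error is at most $\|\boldsymbol\Theta_C\|+1$, which has bounded second moment. Its expectation therefore tends to zero uniformly as well. Summing over classes gives

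$$\frac{\mathbf U^H\mathbf W}{\sqrt{N_r}}=\sqrt{a^\circ}\,\mathbf R+o_P(1),\qquad\frac{\mathbf V^T\mathbf F}{\sqrt{N_t}}=\sqrt{b^\circ}\,\mathbf R+o_P(1). \tag{20}$$

Here $a^\circ=r\sum_C\mu_C/N_r$, summed over row classes, and $b^\circ=r\sum_C\mu_C/N_t$, summed over column classes.

As $D\to\infty$, $d_s\gamma$ tends to $e_l/q_l$ for odd $s$ and to $e_l/p_l$ for even $s$. Since $e_l^2>p_lq_l$, two steps of (18) form an affine contraction of $1/\mu_s$ for large $D$. Its fixed point tends to the positive solution of (7) for block $l$. For large $D$ and $s_{\max}$, the numbers $\nu_ra^\circ$ and $\nu_tb^\circ$ are thus arbitrarily close to the right sides of (10). Equations (5) and (20) complete the proof. ∎

## VI. When Is the RIP the Right Criterion?

### A. Spatially White Designs

Put $\mathbf C_t=\sum_k\mathbf f_k\mathbf f_k^H$ and $\mathbf C_r=N^{-1}\sum_k\|\mathbf f_k\|_2^2\boldsymbol\Pi_k$. Call a sequence of designs *$\delta$-white* if

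$$\operatorname{tr}\Big(\mathbf C_t-\frac{(1+\delta)K}{N_t}\mathbf I\Big)_++\operatorname{tr}\Big(\mathbf C_r-\frac{(1+\delta)K}{N_r}\mathbf I\Big)_+=o(K).$$

The upper RIP inequality for rank-one matrices reads

$$\sum_k\|\boldsymbol\Pi_k\mathbf u\|_2^2\,|\mathbf v^H\mathbf f_k|^2\le(1+\delta)\frac{KN}{N_rN_t}$$

for all unit vectors $\mathbf u,\mathbf v$. Summing over an orthonormal basis of vectors $\mathbf u$, or of vectors $\mathbf v$, shows that it implies $\delta$-whiteness.

The random design of [1] is $0$-white in probability when $K/N_t\to\infty$. By symmetry, its matrices $\mathbf C_t$ and $\mathbf C_r$ have means $(K/N_t)\mathbf I$ and $(K/N_r)\mathbf I$. Their mean squared Frobenius deviations are at most $K$, so their mean nuclear deviations are at most $\sqrt{nK}=o(K)$.

Define the *white pair* by $a_w(e)=g(\nu_r,\nu_t,e)/\nu_r$ and $b_w(e)=g(\nu_t,\nu_r,e)/\nu_t$.

**Theorem 2.** *Assume (1)–(3) and (6). For $\delta$-white designs and arbitrary estimators,*

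$$\limsup a_n\le a_w\big((1+\delta)e\big),\qquad\limsup b_n\le b_w\big((1+\delta)e\big).$$

*In particular, both accuracies vanish if $(1+\delta)e\le\sqrt{\nu_r\nu_t}$. If $\kappa=\nu_t$, the white pair is attained by $0$-white designs.*

*Proof:* Apply Lemma 1. Let $m$ and $m'$ be subsequential limits of the means of the $m_i$ and the $m_j'$. By (11), the row and column sums of $(P_{ij})$ are the diagonal entries of $\tau E\mathbf C_r/K$ and $\tau E\mathbf C_t/K$. Sum (12), and use whiteness and Jensen's inequality. With $e'=(1+\delta)e$, this gives

$$\frac{\nu_rm}{1-m}\le e'm',\qquad\frac{\nu_tm'}{1-m'}\le e'm.$$

Either $m=m'=0$, or

$$\frac1m\ge1+\frac{\nu_r}{e'}+\frac{\nu_r\nu_t}{e'^2m}.$$

In both cases $m\le a_w(e')$, and likewise $m'\le b_w(e')$. Now use (13).

For attainment, run Section V with a single block containing all rows, and let $h$, $1/D$, and the tolerance tend to zero slowly. Almost all energy is then spread evenly over almost all beams. ∎

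In contrast, (10) contains a point with $a,b>0$ for every $e>0$. White sounding remains wasteful for a further range of energies above its own threshold.

**Theorem 3.** *Assume (1)–(3) and (6), with $\kappa=\nu_t$ and $e>\sqrt{\nu_r\nu_t}$. Then $e$ is the least limiting energy at which open-loop training achieves $(a_w(e),b_w(e))$ if and only if*

$$(e^2-\nu_r\nu_t)^2\ge2\nu_r\nu_t(e+\nu_r)(e+\nu_t). \tag{21}$$

*This condition has the form $e\ge e_c$, where $e_c$ does not depend on $\rho$.*

*Proof:* See Appendix C. ∎

**Remark 2.** Sounding all entries equally gives RIP constant zero. For $e<e_c$, this perfect isometry is strictly suboptimal. The objective proposed in [1] therefore selects an inefficient design precisely when the pilot energy is low.

### B. Examples

Let $N_r=N_t\le K$. White sounding learns nothing for $e\le1/2$, and $e_c=(1+\sqrt2)/2$.

First take $N=N_r/8$ and $e=1/2$. In (10), choose $(q_1,e_1)=(0.5,0.35)$ and $(q_2,e_2)=(0,0.15)$. Both accuracies exceed $0.30$, while every $0$-white design has accuracy zero.

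Next take $N=o(n)$. The least energy that achieves $a=b=m$ is

$$e^*(m)=\begin{cases}\dfrac m{1-m},&0<m\le\sqrt2-1,\\[2mm]\big(\tfrac32+\sqrt2\big)m-\tfrac12,&\sqrt2-1\le m\le2-\sqrt2,\\[1mm]\dfrac1{2(1-m)},&2-\sqrt2\le m<1.\end{cases} \tag{22}$$

To see this, use Lemmas 2 and 3. Constraint (15) is convex and symmetric, so we may take $A=B$. For $A=B=m/2$, put $Y=1-m+2X$. Then $X\ge0$ and (15) say that $1-m\le Y\le2(1-m)$ and $\Phi\ge m^2/Y$. Minimizing $m+m^2/Y+(Y-1+m)/2$ gives (22). The result increases with $m$, so larger values of $A=B$ do not help.

White sounding needs $1/(2(1-m))$ for every $m>0$. The saving is $3.0$ dB at $m=0.25$ and $7.0$ dB at $m=0.1$, and it is unbounded as $m\to0$.

## VII. Conclusions

We have found the exact tradeoff among overhead, pilot energy, RF chains, and subspace accuracy for open-loop training. It holds for Gaussian low-rank channels on proportionally large arrays with $L=o(N)$ and $N\le N_r/2$. Two evenly sounded blocks are always asymptotically optimal. Even sounding of the whole channel is optimal only under (21).

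The exact region for bounded $N/L$, or for $N>N_r/2$, is not determined here. We have also not characterized the best mean squared error of $\mathbf H$ itself, or the gain from an angular prior.

## Appendix A: Proof of Lemma 1

The argument is a Bayesian Cramér–Rao bound [16] whose test function contains the posterior mean of the other factor. Adding weak side information is a standard device for spiked models; see [9], [15].

*Step 1: A stronger experiment.* Unitary changes of basis preserve (3). Choose the transmit basis to diagonalize $\mathbf C_t=\sum_k\mathbf f_k\mathbf f_k^H$. At most $\min(K,N_t)$ eigenvalues are nonzero. Let $J$ index those exceeding $L\sigma^2/\sqrt N$. By (2), $|J|\le E/\sqrt N=o(n)$.

Put $h=\max(N^{-1/4},\sqrt{L/n})$, so that $h\le1$ and $h\to0$. We strengthen the experiment in three ways.

- Reveal the rows of $\mathbf V$ indexed by $J$.
- Reveal $\sqrt h\,\mathbf U+\mathbf Z_U$ and $\sqrt h\,\mathbf V+\mathbf Z_V$, with independent standard complex Gaussian noises.
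- Multiply the SNR in (1) by a number $\tau\in(1,1+h)$, chosen in Step 2. The original observations can be simulated by adding noise.

After scaling, the scalar observations from (1) are

$$y_\beta=x_\beta+z_\beta,\qquad x_\beta=\sum_{i,j,c}M_{\beta ij}U_{ic}V_{jc},$$

with independent $z_\beta\sim\mathcal{CN}(0,1)$. For $\beta=(k,l)$, the coefficient is $M_{\beta ij}=\sqrt{\tau/(L\sigma^2)}\,\overline{[\mathbf W_k]_{il}}\,[\mathbf f_k]_j$. Thus $P_{ij}=\sum_\beta|M_{\beta ij}|^2$.

If a matrix $\mathbf X$ vanishes on the columns in $J$, then

$$\sum_k\|\mathbf W_k^H\mathbf X\mathbf f_k\|_2^2\le\operatorname{tr}(\mathbf X\mathbf C_t\mathbf X^H)\le\frac{L\sigma^2}{\sqrt N}\|\mathbf X\|_F^2.$$

Passing to the adjoint map gives, for all numbers $\xi_\beta$,

$$\sum_i\sum_{j\notin J}\Big|\sum_\beta\bar M_{\beta ij}\xi_\beta\Big|^2\le\frac2{\sqrt N}\sum_\beta|\xi_\beta|^2. \tag{23}$$

Let $\boldsymbol\theta$ collect the entries of $\mathbf U$ and $\mathbf V$. Hats denote conditional means given all observations $\mathcal O$ of the stronger experiment.

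Up to a constant, the likelihood is at most one. Its prior average over the unrevealed entries is at least $\exp(-C(1+\|\mathcal O\|^2))$, as one sees by restricting those entries to the unit ball. Since the prior has Gaussian tails, all posterior moments grow at most polynomially in $\mathcal O$. Their derivatives are polynomials in posterior moments and $\mathcal O$. This justifies the differentiations and integrations by parts below.

*Step 2: Choice of $\tau$.* Let $\partial_\beta$ and $\bar\partial_\beta$ be the Wirtinger derivatives in $z_\beta$. On functions of $\mathcal O$, they are derivatives in $y_\beta$. Bayes' rule gives

$$\partial_\beta\hat{\boldsymbol\theta}=\mathbb E[(\boldsymbol\theta-\hat{\boldsymbol\theta})\bar x_\beta\mid\mathcal O],\qquad\bar\partial_\beta\hat{\boldsymbol\theta}=\mathbb E[(\boldsymbol\theta-\hat{\boldsymbol\theta})x_\beta\mid\mathcal O].$$

Keep the estimator $\hat{\boldsymbol\theta}$ fixed as a function of $\mathcal O$, and increase $\tau$. Since $dx_\beta/d\tau=x_\beta/(2\tau)$, its mean squared error has derivative

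$$-\frac1\tau\,\mathbb E\sum_\beta\big(\|\partial_\beta\hat{\boldsymbol\theta}\|_2^2+\|\bar\partial_\beta\hat{\boldsymbol\theta}\|_2^2\big).$$

The minimum mean squared error decreases at least this fast wherever it is differentiable. It is nonincreasing in $\tau$ and lies in $[0,nL]$. Hence some $\tau\in(1,1+h)$ satisfies

$$\mathbb E\sum_\beta\|\bar\partial_\beta\hat{\boldsymbol\theta}\|_2^2\le\frac{2nL}h. \tag{24}$$

*Step 3: Choice of bases.* The experiment is invariant under a simultaneous permutation of the columns of $\mathbf U$ and $\mathbf V$. The matrices $(\mathbb E\,\hat U_{ic}\overline{\hat U_{i'c}})_{i,i'}$ and $(\mathbb E\,\hat V_{jc}\overline{\hat V_{j'c}})_{j,j'}$ therefore do not depend on $c$.

Choose the receive basis to diagonalize the first matrix. In the second matrix, the rows indexed by $J$ are rows of the identity, because $V_{jc}$ is observed for $j\in J$. Rotate the span of the remaining nonzero eigenspaces of $\mathbf C_t$ to diagonalize the second matrix there. Coordinates in the kernel of $\mathbf C_t$ have $M_{\beta ij}=0$ and are left alone. These rotations preserve (23), (24), and the bound on the number of nonzero columns. Put $m_i=\mathbb E|\hat U_{ic}|^2$ and $m_j'=\mathbb E|\hat V_{jc}|^2$.

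The combiner $\mathbf W$ is independent of $\mathbf Z_U$, even given $\mathbf U$. The estimator $\mathbf W\mathbf W^H(\mathbf U+\mathbf Z_U/\sqrt h)$ of $\mathbf U$ thus has mean squared error

$$N_rL-\mathbb E\|\mathbf W^H\mathbf U\|_F^2+L^2/h.$$

This is at least the minimum error $N_rL-L\sum_im_i$. Since $L/h=o(n)$, equation (5) gives the first part of (13). The same argument with $\bar{\mathbf F}$ and $\mathbf V$ gives the second.

*Step 4: The scalar inequality.* Fix $i$ and $c$, and write $u=U_{ic}$. Include the side observation $\sqrt h\,u+[\mathbf Z_U]_{ic}$ under the index $\beta=0$. Define

$$v_0=\sqrt h,\qquad v_\beta=\sum_jM_{\beta ij}\hat V_{jc}\quad(\beta\ne0).$$

For $z\sim\mathcal{CN}(0,1)$, integration by parts reads $\mathbb E[\bar z\varphi]=\mathbb E[\partial\varphi]$ and $\mathbb E[z\varphi]=\mathbb E[\bar\partial\varphi]$. Apply the first rule to the variable $u$. The observations are holomorphic in $u$, and $\partial_\beta\hat u$ is a function of $\mathcal O$. Therefore

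$$m_i=\mathbb E[\bar u\hat u]=\mathbb E\sum_\beta\partial_\beta\hat u\,\frac{\partial y_\beta}{\partial u}=\mathbb E\sum_\beta v_\beta\,\partial_\beta\hat u. \tag{25}$$

Let $S=\sum_\beta(\bar z_\beta v_\beta-\partial_\beta v_\beta)$. Integration by parts in the noise gives $\mathbb E[\varphi S]=\mathbb E\sum_\beta v_\beta\partial_\beta\varphi$. Hence $\mathbb E[uS]=0$, and $\mathbb E[\hat uS]=m_i$ by (25). Also $\mathbb E|\hat u-m_iu|^2=m_i(1-m_i)$. The Cauchy–Schwarz inequality yields $m_i<1$ and

$$\frac{m_i}{1-m_i}\le\mathbb E|S|^2. \tag{26}$$

Now take $\varphi=\bar S$. We have

$$\partial_\beta\bar S=\bar v_\beta+\sum_{\beta'}(z_{\beta'}-\bar\partial_{\beta'})\,\partial_\beta\bar v_{\beta'}.$$

One more integration by parts gives

$$\mathbb E|S|^2=\mathbb E\sum_\beta|v_\beta|^2+\Delta_{ic},\qquad\Delta_{ic}=\mathbb E\sum_{\beta,\beta'}\bar\partial_{\beta'}v_\beta\;\overline{\bar\partial_\beta v_{\beta'}}. \tag{27}$$

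This is the complex form of the Skorokhod isometry [17]. By Step 3, the first term equals $h+\sum_jP_{ij}m_j'$.

*Step 5: The remainder.* Terms of $\Delta_{ic}$ with an index $0$ vanish, since $v_0$ is constant. Put

$$T^{ic}_{jj'}=\sum_{\beta\ne0}\bar M_{\beta ij'}\,\bar\partial_\beta\hat V_{jc}.$$

Then $\Delta_{ic}=\mathbb E\sum_{j,j'}T^{ic}_{jj'}\overline{T^{ic}_{j'j}}$. For $j\in J$ we have $\hat V_{jc}=V_{jc}$, so $T^{ic}_{jj'}=0$. Only pairs $j,j'\notin J$ contribute. By the Cauchy–Schwarz inequality and (23),

$$\sum_{i,c}|\Delta_{ic}|\le\mathbb E\sum_{c}\sum_{j\notin J}\sum_i\sum_{j'\notin J}|T^{ic}_{jj'}|^2\le\frac2{\sqrt N}\,\mathbb E\sum_{\beta\ne0}\|\bar\partial_\beta\hat{\mathbf V}\|_F^2.$$

Steps 4 and 5 apply equally to $V_{jc}$ with $j\notin J$, using $v_\beta=\sum_iM_{\beta ij}\hat U_{ic}$. The remainder $\Delta'_{jc}$ is built from $\sum_\beta\bar M_{\beta i'j}\bar\partial_\beta\hat U_{ic}$. Since $j\notin J$, (23) gives the same bound with $\hat{\mathbf U}$ in place of $\hat{\mathbf V}$.

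Set $\epsilon_i=h+L^{-1}\sum_c|\Delta_{ic}|$ and $\epsilon'_j=h+L^{-1}\sum_c|\Delta'_{jc}|$. By (24), their total is at most $hn+4n/(h\sqrt N)\le5hn$. Averaging (26) over $c$ proves (12) with "$\le$" in place of "$=$".

Finally, repeatedly replace each $m_i$, and each $m_j'$ with $j\notin J$, by $s/(1+s)$, where $s$ is its right side in (12). This map is continuous and monotone, and its first step decreases no coordinate. The iterates therefore increase to a solution of (12), and (13) is preserved. ∎

## Appendix B: Proof of Lemma 3

If $\Phi=0$, then (15) gives $A=B=0$ and there is nothing to prove. Let $\Phi>0$. We first construct weights $\Phi_1,\Phi_2\ge0$ and points $0\le t_1\le t_2$ such that

$$\begin{gathered}\sum_l\Phi_l=\Phi,\qquad\sum_l\Phi_lt_l=A,\qquad t_1B\le X,\\ \Phi_lt_l(1+t_l)=p_l\quad\text{whenever }\Phi_l>0.\end{gathered} \tag{28}$$

*Suppose $\rho>0$.* Then $\alpha>0$ by (16). Increase $\alpha$ and decrease $\alpha'$, keeping $A=p_1\alpha+p_2\alpha'$. The inequalities $B\le\alpha(B+X)$ and $\Phi\le\alpha(\Phi+A)$ remain true. The quantity $p_1\psi(\alpha)+p_2\psi(\alpha')$ starts at or below $\Phi$, and it diverges if $\alpha\to1$. If $\alpha'$ reaches zero first, it equals $A\alpha/(1-\alpha)\ge\Phi$ there. We can therefore stop where it equals $\Phi$. Put

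$$\Phi_1=p_1\psi(\alpha),\qquad\Phi_2=p_2\psi(\alpha'),\qquad t_1=\frac1\alpha-1,\qquad t_2=\frac1{\alpha'}-1.$$

If $\alpha'=0$, then $\Phi_2=0$ and we put $t_2=t_1$ instead. This gives (28).

*Suppose $\rho=0$.* Put $t_1=0$. If $A=0$, take $\Phi_1=\Phi$ and $\Phi_2=t_2=0$. Otherwise (15) gives $0<A^2\le\Phi(\nu_r-A)$. Take $t_2=\nu_r/A-1$, $\Phi_2=A^2/(\nu_r-A)$, and $\Phi_1=\Phi-\Phi_2$. Again (28) holds.

We next find $t_1',t_2'\ge0$ with

$$\sum_l\Phi_lt_l'=B,\qquad\sum_l\Phi_lt_lt_l'\le X,\qquad\sum_l\Phi_lt_l'^2\le\kappa-B. \tag{29}$$

If $X\ge AB/\Phi$, take $t_1'=t_2'=B/\Phi$. The last inequality in (29) is then a principal minor of (15).

Otherwise $t_1B\le X<AB/\Phi$. It follows that $t_1<A/\Phi\le t_2$ and $\Phi_2>0$. Now (28) gives $\sum_l\Phi_lt_l^2=\nu_r-A$. The upper left $2\times2$ block of (15) is thus the Gram matrix of $1,t$ on the two atoms. It is nonsingular, because (15) implies

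$$0<(\Phi X-AB)^2\le\big(\Phi(\nu_r-A)-A^2\big)\big(\Phi(\kappa-B)-B^2\big).$$

In particular, $\Phi_1>0$. Define

$$\Phi_1t_1'=\frac{t_2B-X}{t_2-t_1}\ge0,\qquad\Phi_2t_2'=\frac{X-t_1B}{t_2-t_1}\ge0.$$

The first two relations in (29) hold with equality. The Gram matrix of $1,t,t'$ on two atoms is singular, and it agrees with (15) except possibly in its last diagonal entry. Comparing Schur complements gives the third relation.

Finally, put $q_l=\Phi_lt_l'(1+t_l')$ and $e_l=\Phi_l(1+t_l)(1+t_l')$. By (28) and (29),

$$q_1+q_2\le\kappa,\qquad e_1+e_2\le\Phi+A+B+X.$$

By (9), the right sides of (10) equal $A$ and $B$. ∎

## Appendix C: Proof of Theorem 3

Put

$$t=\frac1{a_w(e)}-1=\frac{\nu_r(e+\nu_t)}{e^2-\nu_r\nu_t},\qquad t'=\frac1{b_w(e)}-1=\frac{\nu_t(e+\nu_r)}{e^2-\nu_r\nu_t}.$$

Condition (21) says that $2tt'\le1$. Both $t$ and $t'$ decrease from infinity to zero as $e$ grows, so the condition has the form $e\ge e_c$.

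Let $\Phi_0=e/((1+t)(1+t'))$. By (7), $\nu_r=\Phi_0t(1+t)$ and $\nu_t=\Phi_0t'(1+t')$. The white pair corresponds to $A=\Phi_0t$ and $B=\Phi_0t'$.

*Suppose $2tt'\le1$.* There are $x,y>0$ with $2xy=1$ and $xt+yt'=1$. Let some design achieve the white pair with limiting energy $\tilde e$, and take its moments from Lemma 2. Testing (15) on the vector $(1,-x,-y)$ gives

$$\tilde e\ge\Phi+A+B+X\ge(1+x)^2A-x^2\nu_r+(1+y)^2B-y^2\nu_t.$$

Since $A\ge\Phi_0t$ and $B\ge\Phi_0t'$, the right side is at least $e-\Phi_0(1-xt-yt')^2=e$.

*Suppose $2tt'>1$.* For small $\varepsilon>0$, take

$$A=\Phi_0t,\qquad B=\Phi_0t',\qquad\Phi=\Phi_0+\varepsilon,\qquad X=\Phi_0tt'\,\frac{\Phi_0-\varepsilon}{\Phi_0+\varepsilon}.$$

The Schur complement of $\Phi$ in (15) is

$$\frac{\varepsilon\Phi_0}{\Phi}\begin{pmatrix}t^2&-tt'\\-tt'&t'^2\end{pmatrix}\succeq0.$$

If $\rho>0$, let $\alpha=a_w(e)+c\sqrt\varepsilon$, and determine $\alpha'$ from $A=p_1\alpha+p_2\alpha'$. Then

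$$p_1\psi(\alpha)+p_2\psi(\alpha')=\Phi_0+O(c^2\varepsilon)\le\Phi$$

for a small fixed $c>0$. Both $\Phi/(\Phi+A)$ and $B/(B+X)$ equal $a_w(e)+O(\varepsilon)$, which is less than $\alpha$ for small $\varepsilon$. Hence (16) holds.

By Lemma 3 and Theorem 1, the white pair is achievable with energy

$$\Phi+A+B+X=e+(1-2tt')\varepsilon+O(\varepsilon^2)<e.\qquad∎$$
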